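\documentclass[10pt,twoside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathfrak F}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Non-degenerate forward-backward mean-field delayed systems:
solvability for short delays and a counterexample with one discrete delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fully coupled forward-backward mean-field systems driven by
Brownian motion, with delays in all unknowns, time-advanced terms and delayed
information. The coefficients are deterministic, bounded and Lipschitz. The
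volatility is uniformly elliptic and may depend on $Y$, but not on $Z$. Without
any monotonicity, we prove that a solution exists on any given horizon if the
delay is short enough, and that it is unique if the mean-field terms are absent.
With a positive discount rate the admissible delay is independent of the horizon,
and existence extends to infinite horizon. The delay cannot be arbitrary. For
all $0<\delta<T$ we construct a smooth uniformly elliptic mean-field system
whose only memory is $X(t-\delta)$ and which has no solution in the Brownian
filtration. Finally, for a consumption problem with constant volatility and short
delays, we show that the maximum condition is sufficient without concavity in
the state.
\end{abstract}

\noindent\textsf{Keywords: Forward-backward equation; Stochastic delay equation;
Mean-field; Advanced equation; Delayed information; Decoupling field.\\[4pt]
2020 Mathematics Subject Classification: Primary 60H10; 34K50. Secondary 93E20; 60H30.}

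\section{Introduction}

Mean-field equations with delay describe a typical member of a large population
in which interactions take time to act. Agram and R\o se \cite{AR} derived
maximum principles for forward-backward systems of this kind, under partial
information and on finite and infinite horizon. Substituting the maximum
condition into the state and adjoint equations gives a fully coupled
forward-backward equation (FBSDE). It contains delayed values, time-advanced
values, expectations, and conditional expectations given the controller's
information. Existence and uniqueness for mean-field FBSDEs with delay is left
open in \cite[Remark 2.4]{AR}.

Without delay, non-degenerate noise gives a general answer. Following Ma,
Protter and Yong \cite{MPY}, Delarue \cite{D02} proved that a Markovian FBSDE
with bounded Lipschitz coefficients and uniformly elliptic volatility
$\sigma(t,x,y)$ is uniquely solvable on every finite horizon. Carmona and Delarue
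\cite{CD} showed that existence, but not uniqueness, survives the addition of
mean-field terms.

With delay, the results known to us for coupled systems rest on other
hypotheses. In \cite{ACD} the horizon or the Lipschitz constant is small. In
\cite{Xu} the coefficients are monotone, and \cite{FZ} treats a mean-field control
problem with linear dynamics. The closest work is that of Hu, Ren and Touzi
\cite{HRT} on path-dependent coefficients. When $\sigma$ depends on $Y$, they
obtain a solution up to the explosion time of a Riccati equation. For backward
equations alone, time-delayed generators are studied in \cite{DI,AR2}, and
Agram \cite{Ag} allows any finite horizon when the delay is small.

We ask whether the theorems of Delarue and of Carmona and Delarue survive a delay.
\begin{enumerate}
\item They survive every sufficiently short delay, even in the presence of
time-advanced terms and delayed information (Theorem \ref{th:main}). Neither the
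horizon nor the coupling has to be small. With any positive discount rate, one
bound on the delay serves for all horizons and gives existence on $[0,\infty)$
(Theorem \ref{th:inf}).
\item Both fail for a single discrete delay of prescribed length, as soon as the
horizon exceeds it (Theorem \ref{th:no}). The coefficients in the examples are
smooth functions of finitely many real variables, as in \cite{AR}.
\end{enumerate}
Section 5 applies the first result to optimal consumption. Unlike \cite{AR}, we
do not include jumps or random coefficients, and the only partial information we
treat is delayed information.

Our proofs borrow several ideas. Passing from a Krylov--Safonov estimate to a
gradient bound is Delarue's scheme \cite{D03}. Taking regularity at large scales
from a limiting equation goes back to Avellaneda and Lin \cite{AL}. Shifting the
noise so as to cancel a perturbation only approximately is a device of Hairer and
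Mattingly \cite{HM}. The link between shocks of Burgers' equation and multiple
solutions of noiseless FBSDEs is well known, see \cite{DF}. In Section 4 a delay
produces such a shock although the noise is uniformly elliptic.

\section{Finite horizon systems with a short delay}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration
$\{\F_t\}$. We write $\E_t=\E[\,\cdot\,|\F_t]$, and $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$. Let $\delta>0$ and $\mathfrak G_t=\F_{(t-\delta)^+}$. Let
$\mu,\mu_1,\dots,\mu_N$ be probability measures on $[-\delta,0]$.

The unknowns $X,Y,Z$ take values in $\R^d,\R^n,\R^{n\times d}$. The segment
$X_t=X(t+\cdot)$ lies in $\mathcal C=C([-\delta,0];\R^d)$, which carries the
supremum norm. Put
\[
\mathbf Y(t)=\Big(\int Y(t+s)\mu_i(ds)\Big)_{i\le N},\quad
\widehat Y(t)=\E[Y(t)|\mathfrak G_t],\quad
\Theta(t)=(X_t,\mathbf Y(t),\widehat Y(t)),
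\]
and define $\mathbf X,\mathbf Z$ in the same way as $\mathbf Y$. We study on
$[0,T]$ the system
\begin{equation}\label{sys}
\begin{aligned}
dX(t)&=b(t,\Theta(t),\mathbf Z(t),m(t))\,dt+\sigma(t,\Theta(t),m(t))\,dB(t),\\
dY(t)&=\big(\rho Y(t)-\E_t[\Upsilon(t)]\big)dt+Z(t)\,dB(t),\qquad Y(T)=h(X_T,m_*),
\end{aligned}
\end{equation}
where $m(t)=\E[\Phi(X_t,Y(t))]$ and $m_*=\E[\psi(X_T)]$ lie in $\R^{n'}$, and
\[
\Upsilon(t)=\int g\big(t-s,s,\Theta(t-s),\mathbf Z(t-s),m(t-s)\big)1_{\{t-s\le T\}}\,\mu(ds).
\]
The initial data are a segment $X_0=\eta\in\mathcal C$ and deterministic square
integrable values of $(Y,Z)$ on $[-\delta,0)$. We set $Y=Z=0$ after $T$. A
\emph{solution} is a progressively measurable triple satisfying \eqref{sys}, with
$X,Y$ continuous on $[0,T]$ and $\E[\sup_{[0,T]}|Y|^2+\int_0^T|Z|^2dt]<\infty$.

\begin{example}
\begin{enumerate}
\item If $\mu$ is the Dirac measure at $0$, the driver is not advanced.
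\item Lipschitz functions of $\mathbf X(t)$ are Lipschitz functions of $X_t$. This
covers discrete and distributed delays.
\item An advanced term $\sum_i\int g_i(t-s)\mu_i(ds)$, the form taken in the adjoint
equation of \cite{AR}, is obtained with $\mu=\frac1N\sum_i\mu_i$ and
$g=\sum_i g_i\,\frac{d\mu_i}{d\mu}(s)$.
\end{enumerate}
\end{example}

\noindent\textbf{Assumption (I)} The coefficients are deterministic Borel
functions, and for some $L\ge1$:
\begin{description}
\item[i)] $b,\sigma,g,h$ are bounded by $L$, and $0\le\rho\le L$;
\item[ii)] $b,\sigma,g,h,\Phi,\psi$ are $L$-Lipschitz in all variables except the
time variables;
\item[iii)] $\sigma$ is a $d\times d$ matrix and $\sigma\sigma^{\mathsf T}\ge L^{-2}I$.
\end{description}

Fix $K\ge L(1+\min\{T,1/\rho\})$. Since $|\Upsilon|\le L$, every solution satisfies
\begin{equation}\label{apriori}
|Y|\le K,\qquad \Big|\int_s^{s'}Z\,dB\Big|\le C\quad\text{for }0\le s'-s\le1 .
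\end{equation}
Throughout this section, $C$ denotes constants depending only on $d,n,N,L,K$.

\begin{theorem}[Existence and uniqueness]\label{th:main}
There is $\delta_0=\delta_0(d,n,N,L,K)>0$ such that, under Assumption (I), the
following holds for all $\delta\le\delta_0$ and all initial data.
\begin{description}
\item[(i)] If the coefficients do not depend on $m,m_*$, then \eqref{sys} has
exactly one solution.
\item[(ii)] In general, \eqref{sys} has at least one solution.
\end{description}
\end{theorem}

If $\rho>0$ we may take $K=L(1+1/\rho)$, and then $\delta_0$ does not depend on
$T$. Uniqueness in (ii) fails even without delay \cite[Section 2.6]{CD}.

We solve the system backwards in steps of length $\tau$, and show that a certain
Lipschitz constant $M$ is reproduced at each step. The parameters satisfy
\begin{equation}\label{par}
\kappa,\tau\in(0,1),\qquad M=\kappa/\sqrt\tau\ge L,\qquad \delta\le\tau^2 ,
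\end{equation}
and will be fixed in the order $\kappa,\tau,\delta$. Until the proof of (ii), $m$
and $m_*$ are regarded as given and are dropped from the notation.

\subsection{The state and the cut system}

The \emph{state} at time $t$ is
\[
\Xi_t=\big(X_t,\ Y|_{[t-\delta,t)},\ Z|_{[t-\delta,t)},\ \widehat Y|_{[t,t+\delta)}\big).
\]
Its last component consists of forecasts already made at time $t$, so $\Xi_t$ is
$\F_t$-measurable. After a translation of time, $\Xi_t$ lies in the separable space
$\mathcal H=\mathcal C\times L^2\times L^2\times L^2$, which we norm by
\[
|(\eta,y,z,\hat y)|=\sup|\eta|+\delta^{-1/4}\big(|y|_{L^2}+|\hat y|_{L^2}\big)+\delta^{1/4}|z|_{L^2}.
\]
Let $\Xi\in L^2(\F_t;\mathcal H)$. The system \emph{started at} $(t,\Xi)$ is
\eqref{sys} on $[t,T]$ with $\Xi_t=\Xi$, where $\widehat Y(s)=\E_{s-\delta}[Y(s)]$
is imposed only for $s\ge t+\delta$. Its solutions satisfy \eqref{apriori} on
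$[t,T]$. Their restrictions to $[s,T]$ solve the system started at $(s,\Xi_s)$.

Let $t=s_0<s_1<\cdots$ be a partition of $[t,T]$ with $s_1-s_0\le\tau$ and all
other steps equal to $\tau$. Here we allow $T=\infty$. Put $I_j=[s_j,s_{j+1})$.
Let $U^j:\mathcal H\to\R^n$, $j\ge1$, be $M$-Lipschitz and bounded by $K$. In the
\emph{cut system} the backward equation is required on each $I_j$ separately, with
\[
Y(s_{j+1}-)=U^{j+1}(\Xi_{s_{j+1}}).
\]
For a triple $(X,Y,Z)$ define
\[
x_j=\Big\|\sup_{[t-\delta,s_{j+1}]}|X|\Big\|_2,\qquad
y_j=\Big\|\sup_{I_j}|Y|\Big\|_2+\Big(\E\int_{I_j}|Z|^2ds\Big)^{1/2},
\]
and $\mathbf x=\sum_j2^{-j}x_j$, $\mathbf y=\sum_j2^{-j}y_j$.

We also need approximate solutions. Add $r_X\,ds$ to the forward equation,
$r_Y\,ds$ to the backward equation, and $r_j$ to the $j$th terminal value. Add an
$\F_{s-\delta}$-measurable $\hat r(s)$ to $\widehat Y(s)$ for $s\ge t+\delta$. These
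\emph{errors have size $e$} if for all $j$
\[
\Big\|\int_{I_j}|r_X|ds\Big\|_2\le e,\qquad
\Big\|\int_{I_j}|r_Y|ds\Big\|_2+\|r_j\|_2\le Me,\qquad |\hat r|\le e .
\]

\begin{lemma}\label{le:cut}
If $\kappa$ is below a constant depending only on $d,n,N,L,K$, the following holds.
\begin{description}
\item[(a)] The cut system has exactly one solution with $\mathbf y<\infty$.
\item[(b)] Let a second triple with $\mathbf y<\infty$ solve it with errors of size
$e$, from a state $\Xi'$ with $\|\Xi'-\Xi\|_2\le e$. The difference
$(\Delta X,\Delta Y,\Delta Z)$ satisfies
\begin{equation}\label{stab}
\mathbf x+\frac{\mathbf y}M\le Ce,\qquad
\Big\|\sup_{s\in I_0}\Big|\Delta X(s)-\Delta X(t)-\int_t^sr_X\Big|\,\Big\|_2\le C\kappa e .
\end{equation}
\item[(c)] Consider cut systems with data $m^l$, $g1_{[0,T_l]}$, $U^{j,l}$, $\Xi^l$.
Suppose that $m^l\to m$ in $L^2_{loc}$, $T_l\to T$, $U^{j,l}\to U^j$ pointwise, and
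$\Xi^l\to\Xi$ in $L^2$. Then the solutions converge in the norm $\mathbf x+\mathbf y$.
\end{description}
\end{lemma}

\begin{proof}
Given $(Y,Z)$ with $\mathbf y<\infty$, solve the forward equation for $X$. Compute
the drivers and terminal values from $(X,Y,Z)$, and solve the resulting backward
equations by martingale representation. Call the result $\Gamma(Y,Z)$. It has
$\mathbf y<\infty$ because $g$ and the $U^j$ are bounded.

Compare two inputs, the second with the errors and initial state in (b). Let
$x_j,y_j$ refer to the differences. Put $x_{-1}=e$ and $y_{-1}=0$. Beyond the last
interval put $y_j=0$ and $x_j=x_{j-1}$. For $p=1,2$, Jensen's inequality and
Fubini's theorem give
\[
\int_a^{a'}\Big|\int\phi(s+r)\mu_i(dr)\Big|^pds\le\int_{a-\delta}^{a'}|\phi|^pds .
\]
Since $\delta^{1/4}\le\sqrt\tau$, the norm of $\mathcal H$ shows that
\[
\Big(\E\int_{I_j}|\Delta\Theta|^2ds\Big)^{1/2}+\Big\|\int_{I_j}|\Delta\mathbf Z|ds\Big\|_2
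\le C\sqrt\tau\,(e+x_j+y_{j-1}+y_j).
\]
By Doob's inequality,
\begin{equation}\label{fw}
\Big\|\sup_{s\in I_j}\Big|\Delta X(s)-\Delta X(s_j)-\int_{s_j}^sr_X\Big|\,\Big\|_2
\le C\sqrt\tau\,(e+x_j+y_{j-1}+y_j).
\end{equation}
Hence $x_j\le x_{j-1}+Ce+C\sqrt\tau(x_j+y_{j-1}+y_j)$. We multiply by $2^{-j}$ and
sum. The sums are finite because $b,\sigma$ are bounded. As $\sqrt\tau\le\kappa$
is small, we get $\mathbf x\le Ce+C\sqrt\tau\,\mathbf y$.

Next,
\[
\|\Delta\Xi_{s_{j+1}}\|_2\le Ce+x_j+C\delta^{1/4}(y_{j-1}+y_j+y_{j+1}).
\]
On $I_j$, $\Upsilon$ involves $g$ only at times in $[s_j,s_{j+1}+\delta]$. We use
the dual form of Doob's inequality,
$\|\int\E_s|\phi(s)|ds\|_2\le2\|\int|\phi|ds\|_2$. The difference of the outputs
then satisfies
\[
y_j^{out}\le CM\big(e+x_{j+1}+\sqrt\tau(y_{j-1}+y_j+y_{j+1})\big),
\]
so that $\mathbf y^{out}\le CMe+C\kappa\,\mathbf y$. With $e=0$ and
$C\kappa\le\frac12$, $\Gamma$ is a contraction, which gives (a). The same
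inequalities and \eqref{fw} give (b).

For (c), the maps $\Gamma^l$ are uniform contractions. So it suffices to check
that $\Gamma^l(Y,Z)\to\Gamma(Y,Z)$ for fixed $(Y,Z)$. The forward solutions
converge on bounded intervals by Gronwall's inequality. Hence the drivers and
terminal values converge on each $I_j$. Their differences are bounded uniformly in
$j$, so the weighted sums converge too.
\end{proof}

\subsection{The decoupling field}

Call the times $T-j\tau$ \emph{grid points}. Call $t\in[0,T]$ \emph{good} if, for
every $\Xi\in L^2(\F_t;\mathcal H)$, the system started at $(t,\Xi)$ has exactly one
solution, and $Y(t)=U_t(\Xi)$ for a deterministic $C_0M$-Lipschitz map $U_t$. Here
$C_0\ge1$ is the constant in \eqref{stab}. For a grid point $s_1$, our induction
hypothesis is:
\begin{quote}
$H(s_1)$: all times in $[s_1,T]$ are good, and $U_s$ is $M$-Lipschitz at all grid
points $s\ge s_1$.
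\end{quote}
$H(T)$ holds with $U_T=h$.

\begin{lemma}\label{le:good}
Assume $H(s_1)$. Then every $t\ge0$ in $[s_1-\tau,s_1)$ is good. The system started
at $t$ is equivalent to the cut system along the grid, with $U^j=U_{s_j}$.
\end{lemma}

\begin{proof}
A solution satisfies $Y(s_j)=U_{s_j}(\Xi_{s_j})$ by restriction, so it solves the
cut system. Conversely, suppose that a solution of the cut system solves the
original system on $[s_j,T]$. Then $Y(s_j)=U_{s_j}(\Xi_{s_j})=Y(s_j-)$, so it does
so on $[s_{j-1},T]$. The equivalence follows by backward induction.

If $\Xi$ is deterministic, the Picard iterates depend only on the increments of
$B$ after $t$. Thus $Y(t)$ is a constant $U_t(\Xi)$, and $U_t$ is $C_0M$-Lipschitz by
\eqref{stab}. The identity $Y(t)=U_t(\Xi)$ extends to finitely valued $\Xi$ by
pasting solutions, and then to all $\Xi$ by \eqref{stab}.
\end{proof}

Iterating this lemma alone would lose a factor $C_0$ at each step. The next two
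lemmas remove the loss.

\subsection{Oscillation of the backward process}

We recall the estimate of Krylov and Safonov \cite{KS}. Let $\bar\sigma(s,x)$ be
Borel and Lipschitz in $x$, with $|\bar\sigma|\le L$ and
$\bar\sigma\bar\sigma^{\mathsf T}\ge L^{-2}I$. Let $\bar X^x$ solve
$d\bar X=\bar\sigma(s,\bar X)dW$ from $x$ at time $s_1$. There are $C$ and
$\alpha\in(0,1)$, depending only on $d$ and $L$, such that for bounded continuous
$\phi$
\begin{equation}\label{KS}
\big|\E\phi(\bar X^x(s_1+r^2))-\E\phi(\bar X^{x'}(s_1+r^2))\big|
\le C\sup|\phi|\,\big(|x-x'|/r\big)^\alpha .
\end{equation}
For smooth data this is their interior H\"older estimate. The general case follows
by mollifying $\bar\sigma\bar\sigma^{\mathsf T}$ and $\phi$. The Lipschitz constant
of $\bar\sigma$ does not enter.

Below, $o(1)$ is a quantity bounded by a function of
$(d,n,N,L,K,\kappa,\tau,\delta)$ which tends to $0$ as $\delta\to0$. For
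$x\in\R^d$, let $\bar x=(x,0,0,0)\in\mathcal H$, with $x$ read as a constant
segment. Let $[x,y]$ be the value of $\Theta$ with constant segment $x$ and all
other entries equal to $y$.

\begin{lemma}\label{le:osc}
Assume $H(s_1)$ and $t=s_1-\tau\ge0$. A solution started at $t$ from a
deterministic state satisfies
\[
\Big\|\sup_{[t,s_1]}|Y-Y(t)|\Big\|_2+\Big\|\int_t^{s_1}Z\,dB\Big\|_2
\le\omega:=C\tau^{\alpha/4}+o(1).
\]
\end{lemma}

\begin{proof}
Put $u(s,x)=U_s(\bar x)$ and $r=\tau^{1/4}$. We first show that
\begin{equation}\label{hold}
|u(s_1,x)-u(s_1,x')|\le C(|x-x'|/r)^\alpha+Cr+o(1).
\end{equation}
Consider the solution started at $(s_1,\bar x)$. If $T-s_1\le r^2$, boundedness of
the coefficients gives $|u(s_1,x)-h(x)|\le Cr$. Then \eqref{hold} holds because $h$
is bounded and Lipschitz.

Suppose that $S=s_1+r^2<T$. Let $\lfloor s\rfloor$ be the last point of
$\{s_1,s_1+\delta,\dots\}$ not exceeding $s$. Define
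\[
\bar\sigma(s,x)=\sigma\big(s,[x,u(\lfloor s\rfloor,x)]\big),\qquad
\mathcal R=\int_{s_1}^S|\sigma(s,\Theta(s))-\bar\sigma(s,X(s))|^2ds .
\]
The function $\bar\sigma$ is $CM$-Lipschitz and does not depend on the starting
point. By \eqref{apriori} and the boundedness of $b,\sigma$,
\begin{equation}\label{flat}
\big\|\Xi_{s'}-\overline{X(s)}\big\|_2\le C\delta^{1/4}\qquad(s_1\le s'\le s\le s'+\delta).
\end{equation}
Since $Y(\lfloor s\rfloor)=U_{\lfloor s\rfloor}(\Xi_{\lfloor s\rfloor})$, this gives
$\|Y(\lfloor s\rfloor)-u(\lfloor s\rfloor,X(s))\|_2=o(1)$. For $s\ge s_1+\delta$,
each entry of $\mathbf Y(s)$, and also $\widehat Y(s)$, has mean square distance at
most
\[
C\Big(\delta^2+\E\int_{s-\delta}^s|Z|^2\Big)
\]
from $Y(\lfloor s\rfloor)$. The integral of this bound over $[s_1+\delta,S]$ is at
most $C\delta$. The interval $[s_1,s_1+\delta]$ contributes at most $C\delta$ to
$\mathcal R$. Hence $\E\mathcal R=o(1)$.

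By Girsanov's theorem, $W=B+\int\sigma^{-1}b\,ds$ is a Brownian motion on $[s_1,S]$
under a measure $P^0$ with $\|dP^0/dP-1\|_2\le Cr$. As $\mathcal R\le C$, we also
have $\E^0\mathcal R=o(1)$. Let $d\bar X=\bar\sigma(s,\bar X)dW$ with
$\bar X(s_1)=x$. Gronwall's inequality gives
\[
\E^0|X(S)-\bar X(S)|^2\le Ce^{CM^2}\E^0\mathcal R=o(1).
\]
Now $|u(s_1,x)-\E U_S(\Xi_S)|\le Cr^2$. Using \eqref{flat} and then changing the
measure, we get
\[
\big|u(s_1,x)-\E^0u(S,\bar X(S))\big|\le Cr+o(1).
\]
So \eqref{hold} follows from \eqref{KS}.

Return to the solution started at $t$. As in \eqref{flat},
$\|\Xi_{s_1}-\overline{X(s_1)}\|_2\le C\delta^{1/4}$. Also
$\|X(s_1)-X(t)\|_2\le C\sqrt\tau$. By \eqref{hold}, $Y(s_1)$ lies within
$C\tau^{\alpha/4}+o(1)$ of the constant $u(s_1,X(t))$ in $L^2$. The centred variable
$\int_t^{s_1}Z\,dB$ differs from $Y(s_1)-Y(t)$ by at most $C\tau$, so its norm obeys
a bound of the same form. Doob's inequality completes the proof.
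\end{proof}

\subsection{The Lipschitz constant is reproduced}

\begin{lemma}\label{le:lip}
Assume $H(s_1)$, $t=s_1-\tau\ge0$ and $\omega\le\kappa^2$. Then $U_t$ is
$C\kappa M$-Lipschitz.
\end{lemma}

\begin{proof}
Let $(X,Y,Z)$ and $(X',Y',Z')$ start at $t$ from deterministic states $\Xi,\Xi'$.
By subdividing the segment between them, we may assume that
$\eps=|\Xi'-\Xi|\le\sqrt\tau$. Put $v=X'(t)-X(t)$ and define the deterministic
function
\[
k(s)=-\tau^{-1}\sigma\big(s,[X(t),Y(t)]\big)^{-1}v\,1_{I_0}(s).
\]
Then $|k|\le C\eps/\tau$ and $|k|_{L^2}\le C\eps/\sqrt\tau\le C$.

For a functional $F$ of $B$, write $F^k=F(B+\int_0^\cdot k\,ds)$. The
Cameron--Martin formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{CM}
|\E F^k-\E F|\le C|k|_{L^2}\|F-\E F\|_2,\qquad \|F^k\|_2\le C\|F\|_4 .
\end{equation}
Apply the first bound to the increments on $[s,s+\delta]$, conditionally on $\F_s$.
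For bounded $\F_{s+\delta}$-measurable $F$ we obtain
\begin{equation}\label{comm}
\big|(\E_sF)^k-\E_s[F^k]\big|\le C\|F\|_\infty\sqrt\delta\,\eps/\tau\le C\|F\|_\infty\eps .
\end{equation}

Let $(\tilde X,\tilde Y,\tilde Z,\tilde\Theta,\tilde\Xi)=(X',Y',Z',\Theta',\Xi')^k$.
The shifted triple solves the cut system from $\Xi'$ with $r_j=0$ and
\[
r_X=\sigma(s,\tilde\Theta)k,\qquad |r_Y-\tilde Zk|\le C\eps,\qquad|\hat r|\le C\eps .
\]
The last two bounds are \eqref{comm} for $F=\Upsilon'(s)$ and $F=Y'(s+\delta)$. By
\eqref{CM}, the Burkholder--Davis--Gundy inequality, \eqref{apriori} and
Lemma \ref{le:osc},
\[
\Big\|\int_{I_0}|\tilde Z||k|ds\Big\|_2\le C|k|_{L^2}\Big\|\int_{I_0}Z'dB\Big\|_4
\le C\frac{\eps\sqrt\omega}{\sqrt\tau}\le CM\eps .
\]
So the errors have size $C\eps$, and \eqref{stab} applies to
$(\tilde X-X,\tilde Y-Y,\tilde Z-Z)$.

The shift was chosen so that, on $I_0$,
\[
r_X(s)+v/\tau=\big(\sigma(s,\tilde\Theta(s))-\sigma(s,[X(t),Y(t)])\big)k(s).
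\]
The difference of volatilities is bounded by $2L$. For $s\ge t+\delta$, its
$L^2(\Omega)$ norm is at most $C(M\eps+\sqrt\tau+\omega)\le C\kappa$, by
\eqref{stab} and Lemma \ref{le:osc}. Since $\delta/\tau\le\kappa$, the second bound
in \eqref{stab} gives
\[
\Big\|\sup_{s\in I_0}\Big|\tilde X(s)-X(s)-\frac{s_1-s}\tau\,v\Big|\,\Big\|_2\le C\kappa\eps .
\]
In particular $\|\tilde X_{s_1}-X_{s_1}\|_2\le C\kappa\eps$. The other three
components of $\tilde\Xi_{s_1}-\Xi_{s_1}$ contribute at most
$C\delta^{1/4}M\eps\le C\kappa\eps$. Thus
$\|\tilde\Xi_{s_1}-\Xi_{s_1}\|_2\le C\kappa\eps$.

Finally,
\begin{align*}
U_t(\Xi')-U_t(\Xi)={}&\E\big[Y'(s_1)-Y'(s_1)^k\big]
+\E\big[U_{s_1}(\tilde\Xi_{s_1})-U_{s_1}(\Xi_{s_1})\big]\\
&+\E\int_{I_0}\big(\Upsilon'-\Upsilon-\rho(Y'-Y)\big)ds .
\end{align*}
By \eqref{CM} and Lemma \ref{le:osc}, the first term is at most
$C\omega\eps/\sqrt\tau\le C\kappa M\eps$. The second is at most $C\kappa M\eps$. The
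third is at most $C\sqrt\tau M\eps$, by \eqref{stab} applied to the two unshifted
solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Fix $\kappa$ so small that Lemma \ref{le:cut} holds and $C\kappa\le\frac12$ for
the constants in Lemma \ref{le:lip} and in the next paragraph. Fix $\tau$ so small
that $M\ge L$ and $C\tau^{\alpha/4}\le\kappa^2/2$ in Lemma \ref{le:osc}. Then fix
$\delta_0\le\tau^2$ such that $\omega\le\kappa^2$ for $\delta\le\delta_0$. By Lemmas
\ref{le:good} and \ref{le:lip}, $H(s_1)$ implies $H(s_1-\tau)$ whenever
$s_1\ge\tau$. Hence all times in $[0,T]$ are good.

It remains to choose the last component $\hat y$ of the initial state, which must
equal $\E Y|_{[0,\delta)}$. By \eqref{stab}, the map
$\hat y\mapsto\E Y|_{[0,\delta)}$ has Lipschitz constant at most
$C\sqrt\delta\,M\delta^{-1/4}\le C\kappa$ in $L^2$. So it has exactly one fixed
point.

(ii) Given $(m,m_*)\in L^2(0,T;\R^{n'})\times\R^{n'}$, freeze these arguments and
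solve the system by (i). Define
\[
\mathcal T(m,m_*)=\big(\E\Phi(X_\cdot,Y(\cdot)),\ \E\psi(X_T)\big).
\]
The outputs are uniformly bounded. Since $b,\sigma$ are bounded,
$\sup_t\|X_{t+a}-X_t\|_2\to0$ as $a\to0$, uniformly in $(m,m_*)$. By
\eqref{apriori},
\[
\E\int_0^{T-a}|Y(t+a)-Y(t)|^2dt\le C(1+T)a\qquad(a\le1).
\]
So $\mathcal T$ has relatively compact range by the Kolmogorov--Riesz theorem.

To prove continuity, let $(m^l,m^l_*)\to(m,m_*)$. At grid points the fields $U^l_s$
are bounded and $M$-Lipschitz on a separable space. The functions $\E Y^l$ are
bounded and equi-Lipschitz on $[0,T]$. Hence every subsequence has a further
subsequence along which these fields converge pointwise and the initial states
converge. By Lemma \ref{le:cut}(c) the solutions converge. The limit $Y$ has no
jumps at the grid points, so the limit is the unique solution for $(m,m_*)$. Thus
$\mathcal T$ is continuous, and Schauder's theorem gives a fixed point.
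\end{proof}

\section{Infinite horizon systems}

We now take $T=\infty$ and drop the terminal condition. A solution must satisfy
\eqref{sys} on every bounded interval, with $Y$ bounded on $[0,\infty)$. The
discount rate need not dominate the Lipschitz constants.

\begin{theorem}\label{th:inf}
Suppose that Assumption (I) holds and $\rho>0$. If
$\delta\le\delta_0(d,n,N,L,K)$ with $K=L(1+1/\rho)$, then the mean-field system
\eqref{sys} has a solution on $[0,\infty)$ for all initial data.
\end{theorem}

\begin{proof}
For $T_l=l\tau$ and $h=0$, take a solution given by Theorem \ref{th:main}(ii). Let
$m^l$ be its mean-field term, and let $U^l_{j\tau}$ be the fields of the system with
$m^l$ frozen. After $T_l$, set $m^l$, $Y^l$, $Z^l$ and the fields equal to zero, and
continue $X^l$ by the forward equation. The result solves a cut system on
$[0,\infty)$ with driver $g1_{[0,T_l]}$.

The compactness bounds in the last proof hold on each bounded interval, uniformly
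in $l$. So along a subsequence $m^l$ converges in $L^2_{loc}$, the fields converge
pointwise, and the initial states converge. By Lemma \ref{le:cut}(c), the solutions
converge. The limit has $Y$ continuous and $|Y|\le K$. The relations
$\widehat Y(t)=\E[Y(t)|\mathfrak G_t]$ and $m(t)=\E\Phi(X_t,Y(t))$ pass to the limit.
\end{proof}

\section{A system with one discrete delay and no solution}

We turn to the following special case of \eqref{sys}:
\begin{equation}\label{one}
\begin{aligned}
dX(t)&=b(t,Y(t))\,dt+\sigma(Y(t))\,dB(t),\qquad X_0=\eta,\qquad Y(T)=0,\\
dY(t)&=-g\big(t,X(t),X(t-\delta),Y(t),Z(t),\E[X(t)-X(t-\delta)]\big)dt+Z(t)\,dB(t).
\end{aligned}
\end{equation}
Let $C_b^\infty$ denote the bounded functions with bounded derivatives of all
orders.

\begin{theorem}[Non-existence]\label{th:no}
Let $0<\delta<T$, $d=3$ and $n=9$.
\begin{description}
\item[(i)] There are $b,\sigma,g\in C_b^\infty$ with
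$\frac12I\le\sigma\sigma^{\mathsf T}\le\frac32I$ such that, for every
$\eta\in\mathcal C$, \eqref{one} has no solution adapted to $\{\F_t\}$.
\item[(ii)] There are coefficients of the same class, with $b=0$ and no mean-field
term, such that for every $\eta$ the system has either no solution or at least two.
\end{description}
\end{theorem}

\begin{remark}
The condition $T>\delta$ is sharp. For $T\le\delta$ the term $X(t-\delta)$ is a
given continuous function, and \cite{D02,CD} apply. We do not decide which
alternative occurs in (ii). Either one contradicts unique solvability.
\end{remark}

We first build a path functional $S$ which creates a shock at time $0$. We then
show that a backward equation with one delay computes $S$ exactly. Coordinates are
written $X=(X^0,X^1,X^2)$, and $\ell=\min\{\delta/4,T-\delta\}$.

\subsection{A functional which creates a shock}

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let
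\[
\nu(dr,dr')=c_\chi\,\chi(r)\chi(r')e^{-(r'-r)/2}1_{\{r<r'\}}\,dr\,dr',
\]
where $c_\chi$ makes $\nu$ a probability measure. For a path $\xi$ on $[0,1]$ write
$\xi[r,r']=\xi(r')-\xi(r)$. Define
\begin{gather*}
Q(\xi^1,\xi^2)=\Lambda\int\big(\cos\xi^1[r,r']-\cos\xi^2[r,r']\big)d\nu,\\
G(\xi)=\Lambda_0\int\xi[r,r']\,d\nu,\qquad
G_j(\xi)=\Lambda_0\,j\int\sin\big(\xi[r,r']/j\big)d\nu .
\end{gather*}
Choose $\Lambda_0>0$ so that $G(W)$ is standard normal for a Brownian motion $W$.

For $|a|<1$ we have $\E Q(\sqrt{1-a}\,W^1,\sqrt{1+a}\,W^2)=\Lambda q(a)$, where
\[
q(a)=2\int e^{-(r'-r)/2}\sinh\big(a(r'-r)/2\big)d\nu
\]
is smooth and odd, with $q'>0$. Take $\Lambda=1/q(1/4)$. Choose an odd function
$a\in C_c^\infty(\R)$ with $|a|\le\frac12$ and $\Lambda q(a(y))=y$ on $[-1,1]$. Put
\[
\sigma(y)=\operatorname{diag}\big(1,\sqrt{1-a(y)},\sqrt{1+a(y)}\big).
\]
Thus $Q$ is an unbiased estimator of $y\in[-1,1]$ when the volatility is frozen at
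$\sigma(y)$. In this subsection, $C$ depends only on $\chi$ and $a(\cdot)$.

Let $\eps>0$ be small and then $j_0$ large. For $j\ge j_0$ put
\[
t_j=2\sum_{i\ge j}i^{-2},\qquad t_j'=t_{j+1}+j^{-2},\qquad w_j=e^{\sqrt{j_0}-\sqrt j}.
\]
We require $t_{j_0}\le\ell$. The point $t_j'$ is the midpoint of $[t_{j+1},t_j]$.
Set $t_{1,j}=t_{2,j}=t_{j+1}$ and $t_{0,j}=t_j'$, and define the rescaled increments
\[
\xi^i_j(r)=j\big(X^i(t_{i,j}+r/j^2)-X^i(t_{i,j})\big),\qquad r\in[0,1].
\]
Finally, let
\[
S_j=\sum_{l\ge j}w_l\big(\eps^2Q(\xi_l^1,\xi_l^2)+\eps G_l(\xi_l^0)\big),\qquad S(X)=S_{j_0}.
\]
The series converges uniformly in $X$, since $|Q|\le2\Lambda$ and
$|G_l|\le\Lambda_0l$.

\begin{lemma}\label{le:shock}
One can choose $\eps$ and $j_0$ so that the following holds. Let $\vartheta\in\R$,
and let $X,R$ be continuous adapted processes on $[0,\ell]$ with
\begin{equation}\label{red}
dX=\sigma(R)\,dB,\qquad R(t)=\E_t\big[\tanh(\vartheta+S(X))\big].
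\end{equation}
Then $|R(0)|\ge\frac12$ and $\vartheta R(0)\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion.} We construct odd $4/\eps$-Lipschitz functions
$u_j:\R\to[-1,1]$ such that
\[
R(t_j)=u_j\big((\vartheta+S_j)/w_j\big).
\]
Start with $u_{j_0}=\tanh$. Given $u_j$, let $v_j(z)=\E u_j(z+\eps G_j(W))$. This
function is odd because $G_j(W)$ is symmetric. Since $dX^0=dB^0$,
\[
R(t_j')=v_j\big((\vartheta+S_{j+1})/w_j+\eps^2Q(\xi_j^1,\xi_j^2)\big).
\]

Write $G(W)=\int_0^1k\,dW$, so that $|k|_{L^2}=1$. Let $\partial$ be the derivative
in the direction $\int_0^\cdot k$. Then $\partial G=1$, and Taylor's formula gives
\begin{equation}\label{Gj}
\E|G_j-G|+\E|1-\partial G_j|\le Cj^{-2}.
\end{equation}
For smooth bounded Lipschitz $u$, Gaussian integration by parts gives
\[
\E[u'(z+\eps G_j)\,\partial G_j]=\eps^{-1}\E[u(z+\eps G_j)\,G].
\]
After mollifying $u_j$, we deduce that
$\operatorname{Lip}v_j\le\eps^{-1}+Cj^{-2}\operatorname{Lip}u_j\le2/\eps$ for large
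$j_0$.

For $z\in\R$ consider on $[0,1]$ the system
\begin{equation}\label{cell}
\begin{gathered}
y(r)=\E_r\big[v_j(z+\eps^2Q(\xi^1,\xi^2))\big],\\
d\xi^1=\sqrt{1-a(y)}\,dW^1,\qquad d\xi^2=\sqrt{1+a(y)}\,dW^2 .
\end{gathered}
\end{equation}
In the norm $\sup_r\|y(r)\|_2$ this is a fixed point problem with Lipschitz
constant $C\eps\le\frac12$. So it has a unique solution, and $\tilde u_j(z)=y(0)$ is
$4/\eps$-Lipschitz. Exchanging $W^1$ and $W^2$ shows that $\tilde u_j$ is odd.

The contraction argument also applies in the filtration $\{\F_t\}$, with $z$
measurable at the initial time. After rescaling, $R$ solves \eqref{cell} on
$[t_{j+1},t_j']$ with $z=(\vartheta+S_{j+1})/w_j$. So we may take
\[
u_{j+1}(z)=\tilde u_j(zw_{j+1}/w_j).
\]
In \eqref{cell} we have $|y(r)-v_j(z)|\le C\eps$ for all $r$. Comparing with the
volatility frozen at $v_j(z)$, we obtain
\begin{equation}\label{drift}
|\E Q(\xi^1,\xi^2)-v_j(z)|\le C\eps .
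\end{equation}

\emph{Step 2: a barrier.} The recursion approximates the viscous Burgers equation,
and we compare it with a travelling wave. Let $\varphi(z)=\frac12\tanh\frac{z-4}2$.
Then
\[
\tfrac12\varphi''+\varphi\varphi'=0,\qquad|\varphi''|+|\varphi'''|\le C\varphi',\qquad
\varphi'(z+x)\le e^{|x|}\varphi'(z).
\]
For $p\in[\frac18,\frac14]$, the function $\varphi_p=p+\varphi$ is at most $\frac34$
on $\R$ and at most $-\frac18$ on $(-\infty,1]$. We claim that there are
$p_j\in[\frac18,\frac14]$ with
\begin{equation}\label{bar}
u_j\ge\varphi_{p_j}\quad\text{on }[0,\infty).
\end{equation}
This holds for $j_0$ with $p_{j_0}=\frac14$, since $\tanh1>\frac34$. Assume it for
$j$, and write $p=p_j$ and $D=u_j-\varphi_p$.

For $x\ge0$ we have $D(x)\ge0$. By oddness of $u_j$, also
$D(x)+D(-x)\ge-1_{\{x>1\}}$. The density $\gamma$ of $\eps G$ satisfies
$\gamma(x-z)\ge\gamma(x+z)$ for $x,z\ge0$. Hence, for $z\ge0$,
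\begin{align*}
\E D(z+\eps G)&\ge\int_0^\infty\big(D(x)+D(-x)\big)\gamma(x+z)\,dx\\
&\ge-P(\eps G>1+z)\ge-C\eps^3\varphi'(z).
\end{align*}
By \eqref{Gj}, $|v_j(z)-\E u_j(z+\eps G)|\le e_j:=Cj^{-2}$. Taylor's formula now gives
\begin{equation}\label{heat}
v_j\ge\varphi_p+\tfrac12\eps^2\varphi''-C\eps^3\varphi'-e_j\quad\text{on }[0,\infty).
\end{equation}

Let $z\ge2\Lambda\eps^2$. Then \eqref{heat} applies at $z+\eps^2Q$. By \eqref{drift}
and \eqref{heat}, $\E Q\ge\varphi_p(z)-C\eps-e_j$. Therefore, at $z$,
\begin{align*}
\tilde u_j&\ge\varphi_p+\eps^2\varphi'\,\E Q+\tfrac12\eps^2\varphi''-C\eps^3\varphi'-e_j\\
&\ge\varphi_p+\eps^2(p-C\eps)\varphi'-2e_j .
\end{align*}
For $0\le z\le2\Lambda\eps^2$, oddness and the Lipschitz bound give
$\tilde u_j(z)\ge-8\Lambda\eps$, while $\varphi_p(z)\le-\frac18$. So we can fix
$\eps<1$, independently of $j$ and $j_0$, such that
\[
\tilde u_j\ge\varphi_p+\tfrac1{16}\eps^2\varphi'-2e_j\quad\text{on }[0,\infty).
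\]

It remains to rescale. Let $z\ge0$ and $x=zw_{j+1}/w_j$, so that
$0\le z-x\le x/\sqrt j$. If $x\le\eps^2\sqrt j/50$, then
$\varphi(z)-\varphi(x)\le\frac1{16}\eps^2\varphi'(x)$. Otherwise,
\[
\varphi(z)-\varphi(x)\le\tfrac12-\varphi(x)\le e^{4-\eps^2\sqrt j/50}.
\]
Thus \eqref{bar} holds for $j+1$ with $p_{j+1}=p_j-2e_j-e^{4-\eps^2\sqrt j/50}$.
These losses are summable. Choosing $j_0$ so that their sum is at most $\frac18$
proves the claim.

\emph{Step 3: conclusion.} Since $\varphi(6)>\frac38$, \eqref{bar} and oddness give
\[
u_j(z)\operatorname{sgn}z\ge\tfrac12\qquad\text{for }|z|\ge6\text{ and all }j .
\]
Moreover $R(t_j)\to R(0)$ a.s., and $R(0)$ is a constant. If $\vartheta\neq0$, then
$(\vartheta+S_j)/w_j$ tends to infinity with the sign of $\vartheta$. Hence
$R(0)\operatorname{sgn}\vartheta\ge\frac12$.

If $\vartheta=0$, note that $S_j/w_j$ is the sum of the symmetric variable
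$\eps G_j(\xi_j^0)$ and a variable independent of it. So
\[
P\big(|R(t_j)|\ge\tfrac12\big)\ge P(\eps G_j\ge6)\longrightarrow P(\eps G\ge6)>0,
\]
and $|R(0)|\ge\frac12$.
\end{proof}

\subsection{Computing the functional with one delay}

The functional $S$ contains infinitely many double integrals, but $Y$ has only nine
components. We store the $j$th integral in the $j$th Fourier mode of the variable
$X^0(t)$. A term in $Z$ then removes all products of different modes.

\begin{proof}[Proof of Theorem \ref{th:no}]
Write $\ii=\sqrt{-1}$ and $\chi_{i,j}(t)=j^2\chi(j^2(t-t_{i,j}))$. For $i=1,2$ put
$(c_{i,j},n_{i,j})=(\sqrt{w_j},j)$, and put $(c_{0,j},n_{0,j})=(\sqrt{jw_j},1)$. Define
\[
F_i(t,x,x')=\sum_{j\ge j_0}c_{i,j}\,\chi_{i,j}(t-\delta)\,e^{\ii(n_{i,j}x+jx')},
\]
and $f_i(t)=F_i(t,X^i(t-\delta),X^0(t))$. Derivatives of order $l$ of the $j$th term
are $O(j^{2l+3}e^{-\sqrt j/2})$. Hence $F_i\in C_b^\infty$. It vanishes unless
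$t\in[\delta,\delta+\ell]$.

Let $Y=(A_0,A_1,A_2,V,D,R)\in\mathbb C^3\times\R^3$, and let $Z^V$ be the integrand
of $V$ against $B^0$. Put $\chi_\ell(t)=\ell^{-1}\chi(t/\ell)$ and
$m(t)=\E[X^1(t)-X^1(t-\delta)]$. Take $\iota=1$ for (i) and $\iota=0$ for (ii). The
forward coefficients are
\[
\sigma=\sigma(R),\qquad b=\big(0,\ \iota\chi_\ell(t-\ell)R,\ 0\big),
\]
and the components of $g$ are
\begin{align*}
g^{A_i}&=f_i,\\
g^V&=c_\chi\eps^2\Lambda\operatorname{Re}\big(\bar f_1A_1-\bar f_2A_2\big)
+c_\chi\eps\Lambda_0\operatorname{Im}\big(\bar f_0A_0\big)\\
&\qquad-\iota\chi_\ell(t-\delta)\,m+2\pi\chi_\ell(t-3\ell)Z^V,\\
g^D&=\chi_\ell(t-3\ell)V,\\
g^R&=\chi_\ell(t-2\ell)\tanh D .
\end{align*}
In $b$ and $g$ we compose each of $A_i,V,Z^V,R,m$ with a $C_b^\infty$ function equal
to the identity on a large ball. The coefficients then lie in $C_b^\infty$. The
formulas below bound these arguments, at the times when they are used, by constants
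independent of the ball. So the truncations are never active.

Consider any solution. Then $|R|\le1$, and $R$ is a martingale on $[0,2\ell]$. Hence
$m(t)=\iota R(0)$ for $t\in[\delta,\delta+\ell]$. Also
$A_i(t)=\E_t\int_t^Tf_i\,ds$ is bounded, and
\begin{equation}\label{dbl}
\E_\delta\int_\delta^T\bar f_iA_i\,dt
=\iint_{0<s<s'<\ell}\E_\delta\big[\,\overline{f_i(\delta+s)}\,f_i(\delta+s')\big]ds\,ds' .
\end{equation}
Here $X^i(s)$ and $X^i(s')$ are $\F_\ell$-measurable, and
\[
\E_\delta\,e^{\ii(j'X^0(\delta+s')-jX^0(\delta+s))}
=e^{\ii(j'-j)X^0(\delta)}\,e^{-(j'-j)^2s/2-j'^2(s'-s)/2}.
\]
So \eqref{dbl} is a Fourier series in $X^0(\delta)$ with $\F_\ell$-measurable
coefficients. Its constant term comes from $j=j'$ and equals
\[
c_\chi^{-1}\sum_jc_{i,j}^2\int\exp\big(\ii\,n_{i,j}\,\xi^i_j[r,r']/j\big)\,d\nu .
\]
Consequently
\[
V(\delta)=\sum_{l\in\mathbb Z}\gamma_l\,e^{\ii lX^0(\delta)},\qquad
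\gamma_0=S(X)-\iota R(0),
\]
where the $\gamma_l$ are $\F_\ell$-measurable and $\sum_l(1+l^2)|\gamma_l|$ is
bounded by a constant.

Let $\theta(t)=2\pi\int_t^\infty\chi_\ell(s-3\ell)ds$. On $[\ell,\delta]$, It\^o's
formula shows that
\[
V(t)=\sum_l\gamma_l\,e^{-l^2(\delta-t)/2}\,e^{\ii l(X^0(t)+\theta(t))}
\]
solves the equation for $V$, with $V$ and $Z^V$ bounded. That equation has a
Lipschitz driver, so this is its only solution. Since
$\chi_\ell(t-3\ell)=-\theta'(t)/2\pi$, we get
\[
D(3\ell)=\sum_l\gamma_l\,e^{-l^2(\delta-3\ell)/2}e^{\ii lX^0(3\ell)}\,
\frac1{2\pi}\int_0^{2\pi}e^{\ii l\theta}d\theta=\gamma_0 .
\]
Thus $D=\gamma_0$ on $[\ell,3\ell]$, and $R(t)=\E_t[\tanh\gamma_0]$ on $[0,2\ell]$.
In other words, $(X,R)$ satisfies \eqref{red} with $\vartheta=-\iota R(0)$.

If $\iota=1$, Lemma \ref{le:shock} gives both $|R(0)|\ge\frac12$ and $-R(0)^2\ge0$.
This contradiction proves (i).

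If $\iota=0$, view $R$ on $[0,\ell]$ as a functional of $B$. Put
$R^*=-R(-B^0,B^2,B^1)$ and $dX^*=\sigma(R^*)dB$, with $X_0^*=\eta$. Since $a$ is
odd, every term of $S$ changes sign. So $(X^*,R^*)$ satisfies \eqref{red} with
$\vartheta=0$. For $t\ge\ell$ set
\[
R^*(t)=\tanh S(X^*)\int_t^\infty\chi_\ell(s-2\ell)ds,
\]
and continue $X^*$ by the forward equation. Then solve in turn for $A_i^*,V^*,D^*$.
The computation above gives $D^*=S(X^*)$ on $[\ell,3\ell]$, so we have a solution of
\eqref{one}. It differs from the first because $R^*(0)=-R(0)\neq0$. This proves
(ii).
\end{proof}

\section{Optimal consumption with recursive utility and delayed information}

We finish with a finite horizon variant of the application in \cite[Section 5]{AR}.
Let $d=1$ and consider the cash flow
\[
dX(t)=\big(b_0(\mathbf X(t))-c(t)\big)dt+\sigma_0\,dB(t),\qquad X_0=\eta,
\]
with a constant $\sigma_0\neq0$. A consumption rate $c$ is admissible if it is
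$\{\mathfrak G_t\}$-predictable with values in $[c_1,c_2]\subset(0,\infty)$. Its
utility is $J(c)=\mathcal U(0)$, where $\mathcal U(T)=h_0(X(T))$ and
\[
d\mathcal U=-\big(f(\mathbf X)+\ln c-\alpha_1\mathcal U+\alpha_2\E[\mathcal U]\big)dt+\mathcal Z\,dB .
\]
We assume that $b_0,f,h_0$ are $C^2$ and bounded, with bounded first and second
derivatives. No concavity is assumed. With $\lambda(t)=e^{-(\alpha_1-\alpha_2)t}$,
taking expectations gives
\[
J(c)=\E\Big[\int_0^T\lambda\,\big(f(\mathbf X)+\ln c\big)dt+\lambda(T)h_0(X(T))\Big].
\]
The adjoint equation, of the time-advanced type used in \cite{OSZ,AR}, is
\begin{gather*}
dp=-\E_t[\Upsilon]\,dt+q\,dB,\qquad p(T)=\lambda(T)h_0'(X(T)),\\
\Upsilon(t)=\sum_i\int\big(\partial_ib_0(\mathbf X)\,p+\lambda\,\partial_if(\mathbf X)\big)(t-s)\,
1_{\{t-s\le T\}}\,\mu_i(ds).
\end{gather*}
Let $I(t,y)$ maximize $\lambda(t)\ln v-yv$ over $v\in[c_1,c_2]$. It is Lipschitz in
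$y$, uniformly in $t$. The maximum condition reads
\begin{equation}\label{max}
c(t)=I\big(t,\widehat p(t)\big),\qquad\widehat p(t)=\E[p(t)|\mathfrak G_t].
\end{equation}

\begin{corollary}
There is $\delta_1>0$, independent of $\eta$ and of the measures $\mu_i$, such that
for $\delta\le\delta_1$ exactly one admissible control satisfies \eqref{max}. It is
the unique optimal control.
\end{corollary}

\begin{proof}
By Picard iteration and Gronwall's inequality, the adjoint equation has a unique
solution, with $|p|\le K_0$ independently of $c$, $\eta$, $\delta$ and the $\mu_i$.
The same bound holds if $p$ is truncated at $\pm K_0$ in $\Upsilon$, so this
truncation does not change the solutions. With it, the state equation, the adjoint
equation and \eqref{max} form a system satisfying Assumption (I), with no mean-field
term. For small $\delta$, Theorem \ref{th:main}(i) gives exactly one control $c^*$
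satisfying \eqref{max}.

Let $v$ be the difference of two admissible controls. The derivative $\xi$ of $X$ in
the direction $v$ solves $d\xi=(\nabla b_0(\mathbf X)\cdot\boldsymbol\xi-v)dt$, with
zero initial segment. By Fubini's theorem,
\[
\int_0^T\xi\,\Upsilon\,dt=\int_0^T\big(p\nabla b_0(\mathbf X)+\lambda\nabla f(\mathbf X)\big)\cdot\boldsymbol\xi\,dt .
\]
It\^o's formula for $p\xi$ then gives
\[
DJ(c)v=\E\int_0^T(\lambda/c-\widehat p\,)\,v\,dt .
\]
Put $c^\sharp=I(t,\widehat p\,)$. By the definition of $I$,
$(\lambda/c^\sharp-\widehat p\,)(c^\sharp-c)\ge0$. Hence, for a constant $a_0>0$,
\begin{equation}\label{coer}
DJ(c)(c^\sharp-c)\ge\E\int_0^T\Big(\frac\lambda c-\frac\lambda{c^\sharp}\Big)(c^\sharp-c)\,dt
\ge a_0\|c^\sharp-c\|^2,
\end{equation}
where $\|\cdot\|$ is the norm of $L^2(\Omega\times[0,T])$. So an optimal control must
equal $c^*$.

It remains to show that $c^*$ is optimal. The functional $J$ is bounded and
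continuous on the closed set of admissible controls. Ekeland's principle \cite{Ek}
gives a maximizing sequence $c^l$ with $J(c)\le J(c^l)+\|c-c^l\|/l$ for all
admissible $c$. By \eqref{coer}, $\|(c^l)^\sharp-c^l\|\to0$. Thus $(X^l,p^l,q^l)$
solves the optimality system with a forward error tending to $0$ in $L^2$.

Apply Lemma \ref{le:cut}(b) backwards along the grid, comparing at each grid point
$s$ with the exact solution started at $(s,\Xi_s^l)$. This shows that
$p^l(s)-U_s(\Xi^l_s)\to0$ in $L^2$ at every grid point. The functions $\E p^l$ are
bounded and equi-Lipschitz, so the initial states converge along a subsequence. By
Lemma \ref{le:cut}(b) again, $(X^l,p^l,q^l)$ converges along it to a solution of the
optimality system. Hence $c^l\to c^*$ along this subsequence, and
$J(c^*)=\sup J$.
\end{proof}

\begin{example}
The bound on $\delta$ is needed here too. Let $\delta\ge T$, $b_0=f=0$,
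$\alpha_1=\alpha_2$ and $h_0(x)=A\sin(\beta x)$. For a constant control $v$,
\[
J(v)=T\ln v+Ae^{-\beta^2\sigma_0^2T/2}\sin\big(\beta(\eta(0)-vT)\big).
\]
Every critical point in $(c_1,c_2)$ satisfies \eqref{max}. For large $\beta$, and
then large $A$, some of these points are strict local minima.
\end{example}

\begin{thebibliography}{99}
\bibitem{Ag} N. Agram, Mean-field delayed BSDEs with jumps, arXiv:1801.03364.
\bibitem{AR} N. Agram and E. E. R\o se, Optimal control of forward-backward
mean-field stochastic delayed systems, arXiv:1412.5291.
\bibitem{AR2} N. Agram and E. E. R\o se, Mean-field delayed BSDEs in finite and
infinite horizon, arXiv:1509.08777.
\bibitem{ACD} A. Aman, H. Coulibaly and J. Djordjevi\'c, General fully coupled
forward backward stochastic differential equations with delayed generator,
arXiv:2111.13973.
\bibitem{AL} M. Avellaneda and F.-H. Lin, Compactness methods in the theory of
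homogenization, Comm. Pure Appl. Math. 40 (1987), 803--847.
\bibitem{CD} R. Carmona and F. Delarue, Mean field forward-backward stochastic
differential equations, Electron. Commun. Probab. 18 (2013); arXiv:1211.4186.
\bibitem{D02} F. Delarue, On the existence and uniqueness of solutions to FBSDEs in
a non-degenerate case, Stochastic Process. Appl. 99 (2002), 209--286.
\bibitem{D03} F. Delarue, Estimates of the solutions of a system of quasi-linear
PDEs. A probabilistic scheme, S\'eminaire de Probabilit\'es XXXVII, Lecture Notes in
Math. 1832 (2003), 290--332.
\bibitem{DF} F. Delarue and R. Foguen Tchuendom, Selection of equilibria in a linear
quadratic mean-field game, Stochastic Process. Appl. 130 (2020), 1000--1040.
\bibitem{DI} \L. Delong and P. Imkeller, Backward stochastic differential equations
with time delayed generators: results and counterexamples, Ann. Appl. Probab. 20
(2010), 1512--1536.
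\bibitem{Ek} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47
(1974), 324--353.
\bibitem{FZ} J.-P. Fouque and Z. Zhang, Deep learning methods for mean field control
problems with delay, arXiv:1905.00358.
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes
equations with degenerate stochastic forcing, Ann. of Math. 164 (2006), 993--1032.
\bibitem{HRT} K. Hu, Z. Ren and N. Touzi, On path-dependent multidimensional
forward-backward SDEs, arXiv:2201.05016.
\bibitem{KS} N. V. Krylov and M. V. Safonov, A certain property of solutions of
parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981),
151--164.
\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic
differential equations explicitly: a four step scheme, Probab. Theory Related Fields
98 (1994), 339--359.
\bibitem{OSZ} B. \O ksendal, A. Sulem and T. Zhang, Optimal control of stochastic
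delay equations and time-advanced backward stochastic differential equations, Adv.
Appl. Probab. 43 (2011), 572--596.
\bibitem{Xu} X. Xu, Fully coupled forward-backward stochastic functional
differential equations and applications to quadratic optimal control,
arXiv:1310.6846.
\end{thebibliography}

\end{document}
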